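# Limits of Passivity-informed Data-driven Predictive Control with Finitely Many Output Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven predictive control with a supply-rate objective is convex for passive linear plants if the output is averaged exactly over each sampling interval. We determine what is lost when this average is formed from $m$ noise-free point samples. Consider strictly proper passive plants with $\|CB\|\le b$, sampling period $T_s$, output weight $qI$, and a sufficiently large number $L$ of free moves. For the best rule with nonnegative weights, the least input penalty that guarantees convexity is of order $\min\{bT_sLm^{-3/2},1/q\}$. Explicit nonuniform sampling instants attain this order, whereas the uniform rule gives $m^{-1}$ in place of $m^{-3/2}$. With these instants, and under standard controllability, observability and feasibility assumptions, a penalty of order $bT_s(L/m)^{3/2}$ yields closed-loop state convergence, although the sampled system need not be dissipative. Finally, we exhibit one damped fourth-order plant for which, without an input penalty, every finite rule with real weights loses convexity for all sufficiently small sampling periods and sufficiently long horizons.

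## I. Introduction

Predictive controllers can be built directly from measured trajectories [1]–[3]. For physical systems, the supplied power $u^\top y$ is a natural stage cost [4], but it is indefinite. Pan, Molodchyk, Itani and Faulwasser [5] recently showed that passivity makes the resulting optimal control problem (OCP) convex, building on the data-based dissipativity test of [6]. They also prove output convergence by a rotated-cost argument in the spirit of [7].

Both results assume that the sensor returns the exact mean of the output over each sampling interval, which preserves passivity [8], [9]. Where no such sensor exists, [5, Remark 1] suggests the mean of equally spaced point samples. This raises the question of how far the guarantees extend to finitely many samples, even if their instants and weights are chosen optimally.

One sample per interval is known to destroy passivity [10]. Upper bounds on this loss are derived in [11], [12] under a finite-gain condition from $u$ to $\dot y$. In approximation theory, the rate $m^{-3/2}$ governs, up to logarithms, the $L^1$ recovery of univariate Barron functions from $m$ samples [13]. However, a lower bound on an approximation error does not imply nonconvexity, because the error might only add dissipation. We need an error of the harmful sign, on a trajectory that meets the terminal constraint, which the output penalty does not mask.

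We make three contributions, all for strictly proper passive linear time-invariant (LTI) plants and noise-free data:

i) For bounded $\|CB\|$, nonnegative weights and sufficiently long horizons, we determine the least convexifying input penalty up to absolute constants. We construct a rule that attains it and show that the rule of [5] does not.

ii) For a larger penalty, we establish recursive feasibility and state convergence without a storage function for the sampled system.

iii) We give a single plant whose passivity no finite rule preserves, apart from isolated sampling periods.

Section II fixes the setting. Section III contains the lower and upper bounds and the closed-loop analysis. Section IV presents the example, and Section V lists open questions.

## II. Preliminaries

Consider a plant
$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$
which is passive with storage $S(x)=\frac12x^\top Px$, $P\succeq0$. Then $C=B^\top P$, so $CB$ is symmetric and positive semidefinite. For $b>0$, let $\mathcal P_b$ contain all such plants with $\|CB\|\le b$, of any order and with any number of ports.

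The input equals $u_k$ on $[kT_s,(k+1)T_s)$. Let $y_k^{\rm av}$ be the exact mean of $y$ on this interval. Passivity gives
$$\sum_{k=0}^{K}u_k^\top y_k^{\rm av}\ge -S(x_0)/T_s\qquad\text{for all }K. \tag{2}$$

**Definition 1 (Sampling rule).** A *rule* $\mu$ with $m$ samples consists of $m$ phases $\tau_j\in[0,1]$ and real weights $w_j$ with $\sum_jw_j=1$. It returns
$$y_k\doteq\sum_jw_j\,y\big((k+\tau_j)T_s\big).$$
It is an *averaging rule* if all $w_j\ge0$. We regard $\mu$ as a measure and write $\hat\mu(\omega)\doteq\sum_jw_je^{i\omega\tau_j}$. □

The *uniform rule* of [5] has $w_j=1/m$ and $\tau_j=j/(m-1)$ for $j=0,\dots,m-1$. Every rule defines a sampled system
$$x_{k+1}=A_{\rm d}x_k+B_{\rm d}u_k,\qquad y_k=C_\mu x_k+D_\mu u_k. \tag{3}$$

The OCP of [5] uses $T_{\rm ini}$ past samples, predicts $N$ steps, and sets the last $T_{\rm ini}$ predicted inputs and outputs to zero. We adopt its standing assumptions.

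**Assumption 1.** System (3) is controllable, and observable with lag at most $T_{\rm ini}$. The data are noise-free, and their input is persistently exciting of order $T_{\rm ini}+N+n_x$. □

By the fundamental lemma [1], the data then span exactly the trajectories of (3) of length $T_{\rm ini}+N$. With $L\doteq N-T_{\rm ini}$ and an added input weight $r\ge0$, the OCP is thus equivalent to
$$\begin{aligned}\min\ &\sum_{j=0}^{L-1}u_{j|k}^\top y_{j|k}+\|y_{j|k}\|_Q^2+r\|u_{j|k}\|^2\\ \text{s.t. }&(3),\quad x_{0|k}=x_k,\quad x_{L|k}=0,\quad u_{j|k}\in\mathbb U,\quad y_{j|k}\in\mathbb Y.\end{aligned} \tag{4}$$
Here $Q\succeq0$, and the sets $\mathbb U,\mathbb Y$ are closed and convex with the origin in their interiors. The setting of [5] corresponds to $r=0$ and $y_k=y_k^{\rm av}$.

A *cycle* of length $L$ is an input, supported on $L$ consecutive steps, that steers the state from zero to zero. We call (4) *convex* if the cost $J(u)$ of every such cycle is nonnegative.

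Since two feasible inputs differ by a cycle, this property makes the objective convex on the feasible set. Conversely, suppose $J(u)<0$ and $x_k=0$. Small multiples $\pm\epsilon u$ are then feasible with negative cost, while their midpoint has cost zero. No affine change of variables can repair this, and without inequality constraints (4) is unbounded below.

**Definition 2 (Least convexifying weight).** Fix $b,T_s>0$ and $Q=qI$ with $q\ge0$. Let $r^\star(\mu,L)$ be the infimum of all $r\ge0$ such that (4) is convex for every plant in $\mathcal P_b$ whose sampled system is controllable and observable. □

We read $1/q$ as $\infty$ if $q=0$. Sequences carry the $\ell^2$ norm and the inner product $\langle u,y\rangle=\sum_ku_k^*y_k$, and $\zeta$ denotes the unit delay. If $g$ is the step response of (1), the transfer function of (3) is
$$H(\zeta)=(1-\zeta)\sum_{k\ge0}g_k\zeta^k,\qquad g_k\doteq\sum_jw_j\,g\big((k+\tau_j)T_s\big). \tag{5}$$
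We also allow complex cycles, with supply $\operatorname{Re}\langle u,y\rangle$. For a real plant, their real and imaginary parts are cycles whose costs add up.

**Lemma 1 (Frequency test).** Let (3) have a scalar input and output, real or complex coefficients, and Schur stable $A_{\rm d}$. Put $d(\zeta)\doteq\det(I-\zeta A_{\rm d})$. If $v$ is supported on $\{0,\dots,L-n_x-1\}$, then $d(\zeta)v$ is a cycle of length $L$. If $Q=qI$ and
$$\Pi\doteq r+\operatorname{Re}H(\zeta_0)+q|H(\zeta_0)|^2<0$$
for some $|\zeta_0|=1$, then cycles of negative cost exist for all large $L$. □

*Proof.* The state sequence is $\zeta\operatorname{adj}(I-\zeta A_{\rm d})B_{\rm d}v$, which vanishes from time $L$ on. Take $v_k=\zeta_0^{-k}$ on the stated support. Since $d$ and $Hd$ are polynomials, the cost is $L|d(\zeta_0)|^2\Pi+O(1)$, and $d(\zeta_0)\neq0$. ∎

## III. Passivity-informed Control with Point Samples

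Replacing $(A,B)$ by $(T_sA,T_sB)$ normalizes the period to one and replaces $b$ by $bT_s$. The proofs in this section therefore take $T_s=1$.

### A. Lower bounds on the input weight

We first show that every averaging rule reverses the sign of some resonance by a definite amount. The proof combines a reflection argument with two classical devices, the Fejér-kernel bound for power sums and the majorant principle; see [14]. Throughout, $\theta\doteq\pi/3$.

**Lemma 2 (Sign reversal).** For every averaging rule $\nu$ with $m$ samples, there is an integer $0<|k|<50m$ such that $\omega=2\pi k+\theta$ satisfies
$$-\operatorname{sgn}(\omega)\operatorname{Re}\big(e^{-i\theta/2}\hat\nu(\omega)\big)\ge\tfrac1{40}\big(|\hat\nu(\omega)|+m^{-1/2}\big). \tag{6}$$
□

*Proof.* Put $M\doteq50m$ and $z_k\doteq e^{-i\theta/2}\hat\nu(2\pi k+\theta)$. Let $\nu_s$ be the mean of $\nu$ and its reflection under $\tau\mapsto1-\tau$. Define
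$$\eta\doteq\cos\big(\theta(\tau-\tfrac12)\big)\nu_s,\qquad \eta'\doteq\sin\big(\theta(\tau-\tfrac12)\big)\nu_s.$$
By symmetry, $\alpha_k\doteq\hat\eta(2\pi k)$ is real and even in $k$, while $\alpha'_k\doteq-i\hat\eta'(2\pi k)$ is real and odd. The function $\cos(2\pi k\tau+\theta(\tau-\frac12))$ is invariant under the reflection, so
$$\operatorname{Re}z_k=\alpha_k-\alpha'_k.$$

Write $\|f\|_M^2\doteq\sum_{|k|<M}(1-|k|/M)|f_k|^2$. If $f_k=\hat\chi(2\pi k)$ for a complex measure $\chi$, then
$$\|f\|_M^2=\iint F(\tau-\tau')\,{\rm d}\chi(\tau)\,{\rm d}\bar\chi(\tau'), \tag{7}$$
where $F\ge0$ is the Fejér kernel and $F(0)=M$. As $|\theta(\tau-\frac12)|\le\pi/6$, we have $|\eta'|\le\eta/\sqrt3$ and $\nu\le2\nu_s\le4\eta/\sqrt3$. Hence (7) gives
$$\|\alpha'\|_M\le\tfrac1{\sqrt3}\|\alpha\|_M,\qquad \|z\|_M\le\tfrac4{\sqrt3}\|\alpha\|_M.$$
The positive measure $\eta$ has at most $2m$ atoms and mass $\alpha_0\ge\sqrt3/2$. Keeping only the diagonal terms in (7) and using the Cauchy–Schwarz inequality yields
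$$\|\alpha\|_M^2\ge M\alpha_0^2/(2m)=25\alpha_0^2.$$
The constant sequence $m^{-1/2}$ has norm $\sqrt{50}\le\sqrt{8/3}\,\|\alpha\|_M$. Thus $t_k\doteq(|z_k|+m^{-1/2})/40$ satisfies $\|t\|_M\le\|\alpha\|_M/10$.

Suppose that (6) fails for all $0<|k|<M$. For $0<k<M$, this means $\alpha_k-\alpha_k'>-t_k$ and $\alpha_k+\alpha_k'<t_{-k}$. Therefore $|\alpha_k|\le|\alpha'_k|+t_k+t_{-k}$ for $0<|k|<M$, and
$$\|\alpha\|_M\le\alpha_0+\|\alpha'\|_M+2\|t\|_M\le\big(\tfrac15+\tfrac1{\sqrt3}+\tfrac15\big)\|\alpha\|_M.$$
The last factor is less than one, a contradiction. ∎

We now tune a circuit to this frequency.

**Theorem 1 (Lower bounds).** There are absolute constants $c>0$ and $L_0$ such that the following holds for all $b,T_s>0$, $q\ge0$ and $m\ge2$.

i) For every averaging rule with $m$ samples and every $L\ge L_0$,
$$r^\star(\mu,L)\ge c\min\{bT_sLm^{-3/2},\,1/q\}.$$

ii) For the uniform rule, the same bound holds with $m^{-1}$ in place of $m^{-3/2}$.

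iii) If $q>0$, every averaging rule satisfies $\liminf_{L\to\infty}r^\star(\mu,L)\ge1/(4q)$.

Each bound is witnessed by a series RLC circuit. □

*Proof. The plant.* For $\sigma>0$, $0<\beta\le b$ and $\omega\in\theta+2\pi\mathbb Z$, consider the series RLC admittance and its step response,
$$G(s)=\frac{\beta s}{(s+\sigma)^2+\omega^2},\qquad g(t)=\frac\beta\omega e^{-\sigma t}\sin\omega t. \tag{8}$$
It lies in $\mathcal P_b$, since $CB=\beta$. Put $\varrho\doteq e^{-\sigma}$, $\lambda\doteq\varrho e^{i\theta}$ and $\kappa\doteq\sum_jw_je^{(-\sigma+i\omega)\tau_j}$. By (5),
$$H(\zeta)=\frac{\beta(1-\zeta)}{2i\omega}\left(\frac{\kappa}{1-\lambda\zeta}-\frac{\bar\kappa}{1-\bar\lambda\zeta}\right). \tag{9}$$
If $\kappa\ne0$, this function has two distinct poles. The sampled system is then controllable and observable with lag two.

*Choice of the frequency.* For i) and ii), set $\sigma=1/L$ and $Z\doteq\sum_jw_je^{-\sigma\tau_j}\in[e^{-1},1]$. For i), apply Lemma 2 to the rule with weights $w_je^{-\sigma\tau_j}/Z$. As $|\omega|\le100\pi m$, we obtain
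$$\frac{\operatorname{Re}(e^{-i\theta/2}\kappa)}{\omega}\le-\frac{|\kappa|}{40|\omega|},\qquad \frac{|\kappa|}{|\omega|}\ge c_1m^{-3/2}, \tag{10}$$
where $c_1\doteq1/(4000\pi e)$.

For ii), take $\omega=\theta-2\pi(m-1)<0$. Then $e^{i\omega\tau_j}=e^{i\theta\tau_j}$, so $\operatorname{Re}(e^{-i\theta/2}\kappa)\ge Z\sqrt3/2$, while $|\kappa|\le Z$. Hence (10) holds with $m^{-1}$ in place of $m^{-3/2}$. In both cases, write $\gamma\doteq\beta|\kappa|/|\omega|$.

*A cycle of negative cost.* Let $L\ge3$. Let $\psi$ be the unit-norm sequence that is a positive multiple of $\sin(\pi(k+1)/(L-1))$ for $0\le k\le L-3$ and zero elsewhere. Put $\phi\doteq(1-\varrho\zeta)\psi$. Since $\|(1-\zeta)\psi\|=2\sin\frac{\pi}{2(L-1)}\le5/L$, we have
$$\|\phi\|\le\frac6L,\qquad \langle\phi,\psi\rangle=1-\varrho+\frac\varrho2\|(1-\zeta)\psi\|^2=\frac1L+O(L^{-2}). \tag{11}$$
All implied constants in this step are absolute.

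By Lemma 1, $u\doteq(1-\lambda\zeta)(1-\bar\lambda\zeta)v$ with $v_k\doteq e^{i\theta k}\psi_k$ is a cycle of length $L$. By (9),
$$u_k=e^{i\theta k}\big(a(\zeta)\phi\big)_k,\qquad y_k=e^{i\theta k}\big(n(\zeta)\psi\big)_k,$$
where
$$a(\zeta)\doteq1-\varrho e^{-2i\theta}\zeta,\qquad n(\zeta)\doteq\frac{\beta(1-e^{-i\theta}\zeta)}{2i\omega}\big(\kappa a(\zeta)-\bar\kappa(1-\varrho\zeta)\big).$$
The moduli of the coefficients of $a$ and $n$ sum to at most $2$ and $4\gamma$, respectively. Hence $\|u\|\le12/L$ and $\|y\|\le4\gamma$.

For $j,l\in\{0,1,2\}$, the bounds on $\phi$ and $(1-\zeta)\psi$ give $\langle\zeta^j\phi,\zeta^l\psi\rangle=\langle\phi,\psi\rangle+O(L^{-2})$. Moreover, $(1-e^{-i\theta})/i=e^{-i\theta/2}$ and $|a(1)|^2=3+O(1/L)$. Consequently,
$$\langle u,y\rangle=\frac{\overline{a(1)}\,n(1)}{L}+O\Big(\frac\gamma{L^2}\Big)=\frac{3\beta e^{-i\theta/2}\kappa}{2\omega L}+O\Big(\frac\gamma{L^2}\Big).$$
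By (10), the leading term has real part at most $-3\gamma/(80L)$. So there is an absolute $L_0$ such that, for $L\ge L_0$,
$$J(u)\le-\frac{\gamma}{40L}+16q\gamma^2+\frac{144r}{L^2}.$$
By (10), we can choose $\beta\le b$ so that $\gamma=\min\{c_1bm^{-3/2},1/(1280qL)\}$. Then $J(u)<0$ whenever $r<\gamma L/11520$, which proves i). The same choice with $m^{-1}$ proves ii).

*Long horizons.* Apply Lemma 2 to $\mu$ itself. Then $\rho\doteq e^{-i\theta/2}\hat\mu(\omega)/(2\omega)$ has negative real part. Define $\sigma>0$ and $\epsilon\in\mathbb R$ by $\sigma+i\epsilon=-2q\beta\rho$, and put $\zeta_0\doteq e^{-i(\theta+\epsilon)}$.

As $\beta\to0$, we have $\kappa\to\hat\mu(\omega)\ne0$ and $(1-\lambda\zeta_0)/\beta\to-2q\rho$, while $1-\bar\lambda\zeta_0$ stays away from zero. Thus (9) gives $H(\zeta_0)\to-1/(2q)$, so $\Pi\to r-1/(4q)$. For any $r<1/(4q)$, fix a sufficiently small $\beta$ and apply Lemma 1. This proves iii). ∎

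### B. A rule of optimal order

For any rule, define
$$E(\mu)\doteq\sup_{\omega\ne0}\frac1{|\omega|}\Big|\hat\mu(\omega)-\int_0^1e^{i\omega\tau}{\rm d}\tau\Big|,\qquad \delta\doteq2bT_sL\,E(\mu).$$
Passivity lets us bound the sampling error through $E(\mu)$, regardless of the order or bandwidth of the plant.

**Lemma 3 (Sampling error).** For a plant in $\mathcal P_b$ that starts at rest, $\|y-y^{\rm av}\|\le\delta\|u\|$ over the first $L$ steps. Every cycle of length $L$ satisfies $J(u)\ge(r-\delta)\|u\|^2$. □

*Proof.* Let $R(t)\doteq Ce^{At}B$ and $R(-t)\doteq R(t)^\top$ for $t\ge0$. This function is continuous because $CB$ is symmetric. Passivity from rest gives $\iint u(t)^\top R(t-s)u(s)\,{\rm d}s\,{\rm d}t\ge0$. By Bochner's theorem, $R(t)=\int e^{i\omega t}{\rm d}\Sigma(\omega)$ for a positive semidefinite matrix measure $\Sigma$ of total mass $CB$.

Thus $g(t)=\int\frac{e^{i\omega t}-1}{i\omega}{\rm d}\Sigma(\omega)$. Since the weights sum to one,
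$$g_k-\int_k^{k+1}g(t)\,{\rm d}t=\int\frac{e^{i\omega k}}{i\omega}\Big(\hat\mu(\omega)-\int_0^1e^{i\omega\tau}{\rm d}\tau\Big){\rm d}\Sigma(\omega),$$
where the integrands are extended continuously to $\omega=0$. This matrix has norm at most $bE(\mu)$. The error $y-y^{\rm av}$ is the convolution of these matrices with $(1-\zeta)u$, so Young's inequality gives the first claim. The second follows from (2). ∎

We perturb the sampling instants by a quadratic phase. The *chirp rule* has
$$w_j=\frac1m,\qquad\tau_j=\frac{j+\xi_j}{m},\qquad\xi_j\doteq\operatorname{dist}\Big(\frac{j^2}{m},2\mathbb Z\Big),\qquad j=0,\dots,m-1.$$
Polynomial phases and folding were previously used to integrate cosine series in [15].

**Lemma 4 (Quadrature error).** The chirp rule satisfies $E(\mu)\le55m^{-3/2}$. The uniform rule satisfies $E(\mu)\le1/m$. □

*Proof.* Put $\Omega\doteq\omega/m$ and expand $e^{i\Omega\xi}=\sum_{l\ge0}c_l\cos(\pi l\xi)$ on $[0,1]$. The term $l=0$ reproduces the exact integral, and $\cos(\pi l\xi_j)=\cos(\pi lj^2/m)$. Hence
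$$\hat\mu(\omega)-\int_0^1e^{i\omega\tau}{\rm d}\tau=\frac1m\sum_{l\ge1}c_l\sum_{j=0}^{m-1}e^{i\Omega j}\cos\frac{\pi lj^2}{m}. \tag{12}$$
Van der Corput's estimate [16, Ch. 1, Theorem 2.7] states that, if $f''\ge\Lambda>0$ or $f''\le-\Lambda<0$ on $[0,m-1]$, then
$$\Big|\sum_{j=0}^{m-1}e^{2\pi if(j)}\Big|\le\big(|f'(m-1)-f'(0)|+2\big)\big(4\Lambda^{-1/2}+3\big).$$
With $\Lambda=l/m$, it bounds the inner sum in (12) by $21\sqrt{lm}$ for $l\le m$. For $l>m$ this bound is trivial.

Direct integration gives $|c_l|\le4|\Omega|/((\pi^2-1)l^2)$ for $l>|\Omega|$. Parseval's identity gives $\sum_{l\ge1}|c_l|^2\le2$. Using the Cauchy–Schwarz inequality for $l\le|\Omega|$, we find
$$\sum_{l\ge1}\sqrt l\,|c_l|\le\sqrt2\,|\Omega|+\frac{4|\Omega|}{\pi^2-1}\sum_{l\ge1}l^{-3/2}\le2.6\,|\Omega|.$$
Inserting this in (12) proves the first claim. The distribution function of the uniform rule differs from $\tau$ by at most $1/m$, so the second claim follows by integration by parts. ∎

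**Theorem 2 (Optimal order).** Every rule satisfies $r^\star(\mu,L)\le\min\{\delta,1/(4q)\}$. Hence, for $m\ge2$ and $L\ge L_0$,
$$c\min\Big\{\frac{bT_sL}{m^{3/2}},\frac1q\Big\}\le\inf_\mu r^\star(\mu,L)\le\min\Big\{\frac{110\,bT_sL}{m^{3/2}},\frac1{4q}\Big\},$$
where the infimum runs over averaging rules with $m$ samples. The chirp rule meets the upper bound. For the uniform rule, $r^\star$ has order $\min\{bT_sL/m,1/q\}$. For $q>0$ and every averaging rule, $\lim_{L\to\infty}r^\star(\mu,L)=1/(4q)$. □

*Proof.* By Lemma 3, $r=\delta$ ensures convexity. For $r=1/(4q)$, the stage cost equals $q\|y+u/(2q)\|^2\ge0$. The remaining claims follow from Theorem 1 and Lemma 4. ∎

The weight $1/(4q)$ makes the OCP convex for any linear plant. For a fixed averaging rule, the worst-case benefit of passivity therefore vanishes as the horizon grows.

### C. Closed-loop guarantees

Let $Q=qI$ and $4qr<1$. By Theorem 1, every averaging rule admits plants with long cycles of negative cost. For these plants no storage function makes the rotated stage cost nonnegative, so the proof technique of [5], [7] is unavailable. We instead decompose the closed loop into successive corrections of the plan, each of which is a cycle of length $L$.

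**Theorem 3 (Recursive feasibility and state convergence).** Consider a plant in $\mathcal P_b$, any rule $\mu$, and any $Q\succeq0$. Suppose that Assumption 1 holds, that (4) is feasible at time zero, and that
$$r>\tfrac12\big(1+\sqrt{L+1}\big)\,\delta. \tag{13}$$
Then (4) is convex and has a unique optimal input at every time. The closed loop satisfies $\sum_k(\|u_k\|^2+\|x_k\|^2)<\infty$. In particular, $x(t)\to0$ and $y(t)\to0$. □

*Proof. Recursive feasibility.* Shifting an optimal input and appending zero gives a feasible input at the next time. Since $r>\delta$, Lemma 3 makes the objective strongly convex on the closed convex feasible set. A unique minimizer therefore exists.

*Decrease of the total cost.* Let $u^{(k)}$ consist of the inputs applied before time $k$, followed by the optimal plan at time $k$ and then by zeros. Let $J_k$ be its total cost from $x_0$. For $k\ge1$, the correction $d^{(k)}\doteq u^{(k)}-u^{(k-1)}$ is a cycle supported on $\{k,\dots,k+L-1\}$.

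For $t\in[0,1]$, the input $u^{(k)}-td^{(k)}$ is feasible at time $k$. Its cost is quadratic in $t$ and minimal at $t=0$. The linear coefficient is thus nonnegative, and the quadratic one is $J(d^{(k)})$. Lemma 3 gives $J_{k-1}-J_k\ge(r-\delta)\|d^{(k)}\|^2$. With $V_K^2\doteq\sum_{k=1}^K\|d^{(k)}\|^2$, we obtain
$$J_K+(r-\delta)V_K^2\le J_0. \tag{14}$$

*Convergence.* Let $\varepsilon^{(K)}$ be the error $y-y^{\rm av}$ along $u^{(K)}$. By linearity, it equals $\varepsilon^{(0)}$ plus the errors of $d^{(1)},\dots,d^{(K)}$. Each of these errors is supported on the window of its cycle, and each time lies in at most $L$ windows. Lemma 3 and the Cauchy–Schwarz inequality yield
$$\|\varepsilon^{(K)}\|\le\|\varepsilon^{(0)}\|+\sqrt L\,\delta V_K.$$
Put $U_K\doteq\|u^{(K)}\|$. By (2), $J_K\ge rU_K^2-U_K\|\varepsilon^{(K)}\|-S(x_0)$. Together with (14), this gives
$$rU_K^2-\sqrt L\,\delta U_KV_K+(r-\delta)V_K^2\le J_0+S(x_0)+\|\varepsilon^{(0)}\|U_K.$$
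Condition (13) implies $4r(r-\delta)>L\delta^2$, so the left side is a positive definite form. Hence $U_K$ and $V_K$ are bounded uniformly in $K$.

The bound on $U_K$ shows that the applied input is square summable. For $k\ge L$, the state $x_k$ is a fixed linear function of the entries of $d^{(k-L+1)},\dots,d^{(k)}$. The bound on $V_K$ thus shows that the state is square summable as well. Between sampling instants, $\|x(t)\|$ is bounded by a constant times $\|x_k\|+\|u_k\|$. ∎

For the chirp rule, a weight of order $bT_s(L/m)^{3/2}$ satisfies (13). By Theorem 1, for fixed $L\ge L_0$ and $Q=qI$, no averaging rule admits a faster decay in $m$, even if only convexity is required.

### D. Other ways of processing the samples

A controller could retain all samples and process them nonlinearly. In the worst case over $\mathcal P_b$, this does not improve the order to which the supplied energy is known. We adapt the bump-function method of optimal recovery, as used in [13]. Assumption 1 is not imposed here, and the plants below are sampled pathologically.

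**Proposition 1 (Indistinguishable plants).** For any $m$ phases and any $L\ge3$, there are two scalar plants in $\mathcal P_b$ whose outputs from rest agree at all instants $(k+\tau_j)T_s$, for every held input. They have a common cycle $u\ne0$ of length $L$ on which their values of $\langle u,y^{\rm av}\rangle$ differ by at least $c'bT_sLm^{-3/2}\|u\|^2$, with an absolute constant $c'>0$. □

*Proof.* Split $[0,\frac12]$ into $2m$ cells of length $h\doteq1/(4m)$. Choose $m$ cells whose interiors avoid all points $\min\{\tau_j,1-\tau_j\}$. Let $p(t)\doteq h\sin^2(\pi t/h)$ on these cells and their reflections about $\frac12$, and let $p=0$ elsewhere on $[0,1]$. Then $p(\tau_j)=0$. With $\sigma=1/L$,
$$I_0\doteq\int_0^1e^{-\sigma t}p(t)\,{\rm d}t\ge\frac1{16em}.$$
By symmetry, $p(t)=\sum_{l\text{ odd}}a_l\sin\omega_lt$ with $\omega_l=\pi l$. Parseval's identity for $p'$ and $p''$ gives $\sum\omega_l^2a_l^2=O(1)$ and $\sum\omega_l^4a_l^2=O(m^2)$. Splitting at $l=m$ and using the Cauchy–Schwarz inequality yields $W\doteq\sum\omega_l|a_l|=O(\sqrt m)$.

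The vectors $\omega_l^{-1}\big((\sin\omega_l\tau_j)_j,\int_0^1e^{-\sigma t}\sin\omega_lt\,{\rm d}t\big)\in\mathbb R^{m+1}$ tend to zero. Together with their negatives and zero, they form a compact set, whose convex hull is closed. We may therefore replace $p$ by a finite sum over odd $l$ that keeps $p(\tau_j)=0$, the value $I_0$, and $\sum\omega_l|a_l|\le W$.

Connect the circuits (8) with $\omega=\omega_l$ and $\beta=b\omega_l|a_l|/W$ in parallel. Use those with $a_l>0$ for one plant and those with $a_l<0$ for the other, an empty connection being the zero plant. The step responses differ by $(b/W)e^{-\sigma t}p(t)$. This difference vanishes at every $k+\tau_j$, because $p(t+1)=-p(t)$.

Both plants have $A_{\rm d}=-\varrho I$. With $\psi,\phi$ as in (11), the input $u_k=(-1)^k\phi_k$ is thus a common cycle. The averaged outputs differ by $(bI_0/W)(-1)^k((1+\zeta)\psi)_k$. Finally,
$$\langle\phi,(1+\zeta)\psi\rangle=(1-\varrho)\big(1+\langle\psi,\zeta\psi\rangle\big)\ge\frac1{2L}\ge\frac L{72}\|u\|^2,$$
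and the claim follows from the bounds on $I_0$ and $W$. ∎

## IV. Example

The circuits of Theorem 1 are lightly damped, resonate above the Nyquist frequency $\pi/T_s$, and depend on the rule. One might hope that a fixed, well-damped plant needs no input weight once the sampling is fast enough. To see that this is false, consider the gyroscopic oscillator
$$\ddot z+\begin{bmatrix}3&-1\\1&3\end{bmatrix}\dot z+4z=u,\qquad y=\dot z,\qquad z\in\mathbb R^2. \tag{15}$$
It is exponentially stable and output strictly passive, with $S=\frac12\|\dot z\|^2+2\|z\|^2$ and $\dot S=u^\top y-3\|y\|^2$.

**Theorem 4 (One plant for all rules).** For every rule with real weights, there is a set $\mathcal T\subset(0,\infty)$, with finitely many points in each bounded interval, such that the following holds for all $T_s\notin\mathcal T$. The sampled system of (15) is controllable and observable, but not passive. For $r=0$ and any $Q\succeq0$, the OCP (4) is nonconvex for all sufficiently large $L$. In particular, this applies to all sufficiently small $T_s$. □

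*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $u^\top y=\operatorname{Re}(\bar uy)$ and (15) reads $\ddot z+(3+i)\dot z+4z=u$. The poles are $p_1=-2-2i$ and $p_2=-1+i$, and $g(t)=(e^{p_1t}-e^{p_2t})/(p_1-p_2)$. Therefore
$$\sum_{k\ge0}g_k=\Gamma(T_s),\qquad \Gamma(T)\doteq\frac{f(p_1T)-f(p_2T)}{p_1-p_2},\qquad f(s)\doteq\frac{\sum_jw_je^{s\tau_j}}{1-e^s}.$$
By (5), $H(e^{-i\epsilon})=i\epsilon\Gamma(T_s)+O(\epsilon^2)$. With $q\doteq\|Q\|$,
$$\operatorname{Re}H(e^{-i\epsilon})+q|H(e^{-i\epsilon})|^2=-\epsilon\operatorname{Im}\Gamma(T_s)+O(\epsilon^2).$$
If $\operatorname{Im}\Gamma(T_s)\ne0$, this is negative for small $\epsilon$ of one sign. Since $Q\preceq qI$, Lemma 1 then provides cycles of negative cost for all large $L$. Their supply is negative, which rules out passivity.

It remains to locate the zeros of $\operatorname{Im}\Gamma$. Define $\tilde\Gamma$ like $\Gamma$, with $\bar p_1,\bar p_2$ in place of $p_1,p_2$. Then $\Gamma-\tilde\Gamma$ is meromorphic on $\mathbb C$ and equals $2i\operatorname{Im}\Gamma$ for $T>0$.

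Let $k_0\ge1$ be the least integer with $\hat\mu(2\pi k_0)\ne0$. Such an integer exists. Otherwise, after merging phases with equal $e^{2\pi i\tau_j}$, a Vandermonde system would force all merged weights to vanish, although they sum to one.

The function $f$ has a pole at $2\pi ik_0$. It has none in $0<|s|<2\pi k_0$ and none on the positive real axis. At $T_0\doteq2\pi ik_0/p_1$,
$$p_1T_0=2\pi ik_0,\qquad\bar p_1T_0=2\pi k_0,\qquad|p_2T_0|=|\bar p_2T_0|=\pi k_0.$$
Exactly one of the four terms of $\Gamma-\tilde\Gamma$ thus has a pole at $T_0$. So $\Gamma-\tilde\Gamma$ is not identically zero, and it has finitely many zeros in each bounded set.

Let $\mathcal T$ consist of its positive zeros and those of the two entire functions $T\mapsto\sum_jw_je^{p_lT\tau_j}$, $l=1,2$, which equal one at $T=0$. For $T_s\notin\mathcal T$, the function $H$ has two poles of different moduli with nonzero residues. The sampled system is then controllable and observable. ∎

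The offending inputs rotate slowly in the input plane. Per step, the dissipation and the output penalty are quadratic in the rotation speed $\epsilon$, whereas the rule reports a fictitious energy gain that is linear in $\epsilon$.

## V. Conclusions

The exact output average assumed in [5] cannot be replaced by a finite rule without losing the convexity guarantee. For strictly proper passive plants with bounded $\|CB\|$, nonnegative weights and sufficiently long horizons, we have determined the input weight that restores convexity up to absolute constants. Nonuniform sampling attains the optimal order, and a weight of order $bT_s(L/m)^{3/2}$ also secures state convergence under Assumption 1 and initial feasibility. The constants are not optimized, so the advantage over the uniform rule is proved only for large $m$. It remains open whether the factor $\sqrt L$ in (13) is necessary, and whether negative weights change the order of $r^\star$.
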